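\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dem}{\widetilde{\pi}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\Plan}{\mathsf{Plan}}
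\newcommand{\NP}{\mathsf{NP}}
\newcommand{\hard}{\mathsf{NP}\not\subseteq\mathsf{P/poly}}

\title{Learning to Answer Efficiently from Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle
\vspace{-14mm}

\begin{abstract}
When the reward lies in a class $\cR$, about $\ln|\cR|$ demonstrations suffice for learning to answer, however long the answers are \citep{joshi}. The policy learned in this way searches over all answers. We determine what happens when the policy must be cheap to run, while training remains unrestricted. For every reward class and every policy class, the number of correct demonstrations needed equals, up to a factor $\ln|\cR|/\eps$, the ratio within which the policies can approximately optimize mixtures of rewards. For polynomial-size policies we obtain an exact law. The minimax error from $m$ demonstrations equals the optimal error of efficient planning for an objective known only to within $\ln|\cR|/m$ in KL divergence, and reward hedging attains it. Under standard complexity assumptions, approximability thresholds thus become learning curves. The rate $\ln|\cR|/m$ turns into $\frac{2}{\pi}\sqrt{\ln|\cR|/m}$ for cut constraints, into an inverse logarithm for Horn clauses, and into chance level for parities, and all finite constraint languages obey a trichotomy. Finally, we find the exchange rate between data and inference. For $H$-bit answers and tasks whose satisfiable instances are easy, the logarithm of the inference cost is $\Theta(H\ln|\cR|/m)$ in the worst case, under the nonuniform exponential time hypothesis.
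\end{abstract}

\section{Introduction}\label{sec:intro}

A model that writes programs, proofs or schedules is often trained on one acceptable solution per prompt, and is then asked to solve new prompts on a limited computational budget. How many solutions must it see?

\citet{joshi} formalize this as a contextual bandit with unobserved rewards. An unknown reward $r_\star(x,y)\in[0,1]$ scores the answer $y$ to the prompt $x$. The learner sees $m$ prompts from a distribution $\cD$, each with an answer from a demonstrator $\dem$, and seeks a policy $\pi$ with small error
\begin{equation}\label{eq:err}
\err_{r_\star}(\pi)=\E_{x\sim\cD}\,\E_{y\sim\pi(\cdot\mid x)}\,[1-r_\star(x,y)].
\end{equation}
Their \emph{Reward Class Assumption} is that $r_\star$ belongs to a known finite class $\cR$. Nothing is assumed about how the demonstrator chooses among acceptable answers. They show that likelihood maximization can fail, whereas a multiplicative-weights method, \emph{reward hedging}, has error $O(\ln|\cR|/m)$ from correct demonstrations. This bound does not depend on the length of the answers.

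\paragraph{The Cost of Answering.}
On each new prompt, the hedged policy maximizes a mixture of rewards over the entire answer space. A deployed model cannot in general do so. A finite-precision network with polynomially many parameters and a polynomially long chain of thought is a polynomial-size circuit, no matter how it was trained. \citet{joshi} close by asking whether their approach can be made tractable, how reward classes compare with natural policy classes, and when hedging is the right method. We study these questions through the cost of running the learned policy.

An example shows what can go wrong. Suppose each prompt lists many easy requirements, and each reward checks one of them, at a position that varies with the prompt. If we knew $r_\star$, answering would be trivial. Now let the demonstrator always meet the checked requirement, and also all but a random $\eta$ fraction of the others. After $m$ demonstrations, about $|\cR|e^{-\eta m}$ rewards are still consistent. While $\eta m<\ln|\cR|$, the true reward is hidden among them, so the policy has to meet almost everything that the demonstrator meets. It is being asked to nearly solve a nearly satisfiable instance, and additional demonstrations help by bringing that instance closer to satisfiable.

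\paragraph{Our Results.}
We show that this effect accounts for the entire cost of requiring an efficient policy. The lower bounds hold for every training procedure, including those with unlimited running time.
\begin{itemize}
\item In Section~\ref{sec:pairs}, we show that \textbf{for every reward class and every policy class, sample complexity is an approximation ratio}, up to a factor $\ln|\cR|/\eps$ (Theorem~\ref{thm:pairs}).
\item In Section~\ref{sec:curve}, we determine \textbf{the exact minimax learning curve of polynomial-size policies}, for any family of efficiently computable rewards and any demonstrator error (Theorem~\ref{thm:law}). Reward hedging attains the curve, so no other method can improve on it even by a constant factor. We evaluate the curve for several tasks (Table~\ref{tab:curves}) and classify all finite constraint languages (Theorem~\ref{thm:tri}).
\item In Section~\ref{sec:exchange}, we prove \textbf{a tight exchange rate between demonstrations and inference-time computation} (Theorem~\ref{thm:exchange}). For $H$-bit answers, $O(\ln|\cR|)$ demonstrations can force inference cost $2^{\Omega(H)}$ on a task where $O(H\ln|\cR|)$ demonstrations allow polynomial cost.
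\end{itemize}
Theorems~\ref{thm:pairs} and~\ref{thm:law} are unconditional. Complexity assumptions enter only when we evaluate the quantities in them, and all are worst-case assumptions.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Each reward checks} & \textbf{Unrestricted policies} & \textbf{Polynomial-size policies}\\
& \citep{joshi} & (Corollary~\ref{cor:curves})\\
\hline
a cut constraint $y_i\ne y_j$ & $O(\kappa)$ & $(2/\pi+o(1))\sqrt{\kappa}$\\
a Horn clause on at most 3 bits & $O(\kappa)$ & $\Theta(1/\ln(1/\kappa))$\\
a parity of 3 bits & $O(\kappa)$ & $1/2$\\
a clause on 3 bits & $O(\kappa)$ & $1/8$\\
\hline
\end{tabular}
\caption{Minimax error from $m$ correct demonstrations, where $\kappa=\ln|\cR|/m$ is held fixed as the problem grows. The asymptotic notation refers to $\kappa\to0$. The lower bounds assume $\hard$, and those in the first two rows also assume the Unique Games Conjecture.}
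\label{tab:curves}
\end{table}

\paragraph{Relationship to \citet{joshi}.}
Our upper bounds use their algorithm, itself a relative of \citet{syed}, with an approximate planner and a retuned update. The main contribution is the converse: a planner good enough to run this algorithm can be extracted from any successful learner. Section~\ref{sec:prior} discusses other work and the origin of our tools.

\section{Setting and Problem Definition}\label{sec:setting}

The prompt set $\cX$ and the answer set $\cY\subseteq\{0,1\}^H$ are finite. The class $\cR$ contains at most $N$ rewards, where $N\ge2$. We write $\ell_r=1-r$ for the loss, and $\ell_w=\E_{r\sim w}\ell_r$ when $w$ is a distribution on $\cR$. A demonstrator is \emph{$\Delta$-good} for $r$ if $\err_r(\dem)\le\Delta$, and \emph{correct} if this holds with $\Delta=0$.

\begin{definition}[Learning with a Policy Class]
A learner with outputs in $\Pi\subseteq\cY^\cX$ is any randomized map $\cA$ from samples to $\Pi$. It has \underline{error $\eps$ from $m$ $\Delta$-good demonstrations} if, for every $r\in\cR$, every $\cD$, and every $\dem$ that is $\Delta$-good for $r$,
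\[
\E_{S\sim(\cD\times\dem)^m}\ \err_r(\cA(S))\le\eps .
\]
\end{definition}

The demonstrator need not belong to $\Pi$. Taking $\Pi$ to be deterministic loses nothing, because the learner can draw a randomized policy's coins in advance without changing the expected error. The \emph{size} of a policy is the size of a Boolean circuit computing it. Constants are free, so fixing inputs does not increase size.

To discuss efficiency we need to say what kind of test a reward applies to an answer.

\begin{definition}[Checks and Classes over Them]
A \underline{check family} $\cC$ specifies, for infinitely many $k$, a set of checks $\cC_k\subseteq\{0,1\}^k$, a set $\cY_k$ of answers of length at most $k$, and a loss $\ell:\cC_k\times\cY_k\to[0,1]$ computed by circuits of size $\poly(k)$. We assume that for each $k$, some check has zero loss on some answer.

An \underline{$n$-class over $\cC$} has $\cX\subseteq\{0,1\}^n$ and $\cY=\cY_k$ for some $k\le n$. Each of its rewards has the form $\ell_r(x,y)=\ell(c_r(x),y)$, where $c_r:\cX\to\cC_k$ has a circuit of size at most $n$.
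\end{definition}

A reward thus reads the prompt and decides which check to apply. Any efficiently computable rewards can be written in this form, by letting a check consist of a reward's description and a prompt. We call $\cC$ \emph{binary} if its losses are $0$ or $1$, and then say that $y$ \emph{passes} $c$ if $\ell(c,y)=0$.

\begin{definition}[Efficient Learning Curve]\label{def:learn}
For $\kappa>0$ and $\Delta\in[0,1]$, let $\Learn_\cC(\kappa,\Delta)$ be the infimum of all $\eps$ for which there are a polynomial $p$ and a number $N_0$ with the following property. For all $n$ and all $N\ge N_0$, every $n$-class over $\cC$ with at most $N$ rewards has a learner that outputs policies of size $p(n)$ and has error $\eps$ from $\lceil(\ln N)/\kappa\rceil$ $\Delta$-good demonstrations.
\end{definition}

Here $N$ may be exponential in $n$. If $\ln N$ counts the parameters of the reward model, then $1/\kappa$ is the number of demonstrations per parameter.

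\section{When Does a Policy Class Suffice for a Reward Class?}\label{sec:pairs}

We begin with an arbitrary pair $(\cR,\Pi)$, such as a class of transformer verifiers and a class of transformer generators. The example in Section~\ref{sec:intro} suggests that having a perfect policy for each reward is not enough, and that what matters is how $\Pi$ handles mixtures.

\begin{definition}[Approximate Planning]
We say that $\Pi$ \underline{$(\alpha,\beta)$-plans} for $\cR$ if, for every distribution $w$ on $\cR$, there is a distribution $P_w$ on $\Pi$ such that
\begin{equation}\label{eq:ab}
\E_{\pi\sim P_w}\ \ell_w(x,\pi(x))\le\alpha+\beta\min_y\ell_w(x,y)\qquad\text{for all }x\in\cX.
\end{equation}
\end{definition}

\begin{algorithm}[t]
\caption{Reward Hedging with a Restricted Planner}\label{alg:hedge}
\textbf{Input:} Demonstrations $(x_t,y_t)_{t\le m}$, and a distribution $P_w$ on policies for each $w$.
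\begin{itemize}
\item Set $v_1(r)=1$ for every $r\in\cR$.
\item For $t=1,\dots,m$:
\begin{enumerate}
\item Let $W_t=\sum_r v_t(r)$ and $w_t=v_t/W_t$. \textbf{Draw} $\pi_t\sim P_{w_t}$.
\item \textbf{Read} $(x_t,y_t)$ and \textbf{update} the weights, by \eqref{eq:hard} for Theorem~\ref{thm:pairs} or by \eqref{eq:soft} for Theorem~\ref{thm:law}.
\end{enumerate}
\item \textbf{Output} $\pi_t$ for a uniformly random $t\in[m]$.
\end{itemize}
\end{algorithm}

\begin{theorem}[Sample Complexity Is an Approximation Ratio]\label{thm:pairs}
Let $\cR$ be a class of binary rewards and let $\Pi$ be any policy class.\\
(i) If $\Pi$ $(\alpha,\beta)$-plans for $\cR$ with $\beta\ge1$, then Algorithm~\ref{alg:hedge} has outputs in $\Pi$, and its error from $m$ correct demonstrations is at most
\[
\Big(1+\frac1{2\beta}\Big)\Big(\alpha+\beta\,\frac{\ln N}{m}\Big).
\]
(ii) If some learner with outputs in $\Pi$ has error $\eps$ from $m$ correct demonstrations, then $\Pi$ $(\eps,m+1)$-plans for $\cR$.
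\end{theorem}

\begin{proof}
(i) Use the update
\begin{equation}\label{eq:hard}
v_{t+1}(r)=v_t(r)\;r(x_t,y_t)\,\Big(1+\frac{\ell_r(x_t,\pi_t(x_t))}{\beta}\Big),
\end{equation}
which for $\beta=1$ is the doubling rule of \citet{joshi}. It gives
\[
W_{t+1}/W_t\le1-\ell_{w_t}(x_t,y_t)+\ell_{w_t}(x_t,\pi_t(x_t))/\beta .
\]
Since $\pi_t$ is independent of $(x_t,y_t)$, Eq.~\eqref{eq:ab} and $\ln(1+z)\le z$ yield $\E\ln(W_{t+1}/W_t)\le\alpha/\beta$. The true reward is never removed, and its weight grows by the factor $1+1/\beta$ at each mistake. Therefore
\[
\ln(1+1/\beta)\sum_{t=1}^m\E\,\err_{r_\star}(\pi_t)\le\E\ln W_{m+1}\le\ln N+m\alpha/\beta .
\]
The claim follows from $\ln(1+z)\ge2z/(2+z)$ for $z\ge0$.

(ii) Fix $w$ and any prompt distribution $\cD$. Let the demonstrator answer with a minimizer $y(x)$ of $\ell_w(x,\cdot)$, and put $\delta_r=\Pr_{x\sim\cD}[r(x,y(x))=0]$. Draw $m$ training prompts and a test prompt $x$. With probability at least $1-(m+1)\delta_r$, all of them lie in the set $\{x':r(x',y(x'))=1\}$. Given this event, they are i.i.d.\ from $\cD$ conditioned on that set, where the demonstrator is correct for $r$. The learner's output $\pi$ therefore satisfies $\E\,\ell_r(x,\pi(x))\le\eps+(m+1)\delta_r$. Averaging over $r\sim w$,
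\[
\E_\pi\,\E_{x\sim\cD}\Big[\ell_w(x,\pi(x))-(m+1)\min_y\ell_w(x,y)\Big]\le\eps .
\]
As $\cD$ was arbitrary, the minimax theorem (Lemma~\ref{lem:minimax}) gives one distribution on $\Pi$ that works for every $x$.
\end{proof}

Let $m(\eps)$ be the least sample size that achieves error $\eps$ with outputs in $\Pi$, and let $\beta(\eps)$ be the least $\beta\ge1$ for which $\Pi$ $(\eps,\beta)$-plans. Either may be infinite. The theorem says that
\[
m(\eps)\ge\beta(\eps)-1\qquad\text{and}\qquad m(3\eps)\le\big\lceil\beta(\eps)\,(\ln N)/\eps\big\rceil .
\]
Unrestricted policies have $\beta(\eps)=1$, which recovers the rate of \citet{joshi}.

\section{The Learning Curve of Efficient Policies}\label{sec:curve}

We now pass to the worst case over classes with a given cardinality and a given family of checks. In this setting the gap in Theorem~\ref{thm:pairs} can be closed completely. We also allow real-valued rewards and imperfect demonstrators.

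\subsection{Planning with an Uncertain Objective}

A \emph{list} is a tuple of checks $I=(c_1,\dots,c_M)\in\cC_k^M$. For a distribution $q$ on $[M]$, write $\ell_q(y)=\sum_jq(j)\ell(c_j,y)$, leaving the list implicit. Let $u$ be uniform on $[M]$ and let $\opt(I)=\min_y\ell_u(y)$. A \emph{list planner of size $s$} is a distribution $P$ on circuits of size at most $s$ from $\cC_k^M$ to $\cY_k$. We write $P(I)$ for its random answer.

Ordinary approximation asks for an answer with small $\ell_u$. We grade the planner instead by hidden weights $q$ that are near $u$ and that admit a good answer.

\begin{definition}[Efficient Planning Curve]
A \underline{$(\kappa,\Delta)$-scenario} is a finitely supported random triple $(I,q,y)$ with $\E\,\KL(q\|u)\le\kappa$ and $\E\,\ell_q(y)\le\Delta$. Let
\[
\val(P;\kappa,\Delta)=\sup_{(\kappa,\Delta)\text{-scenarios}}\E\,\ell_q(P(I)).
\]
Let $\Plan_\cC(\kappa,\Delta)$ be the infimum of all $\eps$ for which there is a polynomial $p$ such that, for all $k$ and $M$, some list planner of size $p(kM)$ has $\val(P;\kappa,\Delta)\le\eps$.
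\end{definition}

This definition involves no prompts, samples or reward class. It describes only how hard the checks are to satisfy together.

\begin{theorem}[Learning Equals Planning]\label{thm:law}
For every check family $\cC$, every $\kappa>0$ and every $\Delta\in[0,1]$,
\[
\Learn_\cC(\kappa,\Delta)=\Plan_\cC(\kappa,\Delta).
\]
Every error larger than this value is achieved by Algorithm~\ref{alg:hedge} with polynomial-size policies, for all $N\ge2$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. For the upper bound, we attach Lagrange multipliers to the two constraints on scenarios. The planner's guarantee then becomes the statement that a certain exponential update never increases the total weight, and the multipliers determine the step sizes.

For the lower bound, each prompt carries a list and a random hash function, and the reward with key $\theta$ applies the check to which $\theta$ hashes. We bias the hash of the true key so that it follows $q$. Each demonstration then reveals at most $\kappa$ nats about the key on average. Until $m\kappa$ reaches $\ln N$, the posterior stays spread over many keys, and on a fresh prompt these keys cover the list evenly. A policy that is good for the true key is consequently good for the whole objective $\ell_q$.

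\begin{remark}
The upper bound comes from a regret inequality, Eq.~\eqref{eq:regret}, that holds for every sequence of prompts and demonstrations. The lower bound uses i.i.d.\ data. So independence of the data does not improve the curve.
\end{remark}

\subsection{From Approximability to Learning Curves}

For binary checks, the planning curve is close to the usual approximability curve. Let $\kl$ denote the KL divergence between Bernoulli variables, and define
\begin{equation}\label{eq:eta}
\eta=\eta(\kappa,\Delta)=\max\{z\in[\Delta,1]:\kl(\Delta\|z)\le\kappa\}.
\end{equation}
Then $\eta(\kappa,0)=1-e^{-\kappa}$, and in general $\eta\le\Delta+\sqrt{2\Delta\kappa}+2\kappa$, which is the form of the optimistic rate of \citet{joshi}. By the \emph{$(t,\gamma)$-problem} we mean the following: given a list with $\opt(I)\le t$, find $y$ with $\ell_u(y)\le\gamma$.

\begin{corollary}\label{cor:transfer}
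Let $\cC$ be binary and let $\eta$ be as in \eqref{eq:eta}.\\
(i) Suppose polynomial-size list planners satisfy $\E\,\ell_u(P(I))\le\alpha+\beta\,\opt(I)$ for all $I$, where $\alpha,\beta\ge0$. With $\gamma=\alpha+\beta\eta$, we have $\Learn_\cC(\kappa,\Delta)\le\gamma+\sqrt{2\kappa\gamma}+2\kappa$.\\
(ii) If $t\le\eta$, the $(t,\gamma)$-problem is $\NP$-hard, and $\hard$, then $\Learn_\cC(\kappa,\Delta)\ge\gamma-t$.
\end{corollary}

In words, the efficient error is obtained, up to lower-order terms, by evaluating the approximability curve at the statistical error $\eta$.

\begin{corollary}\label{cor:curves}
Assume $\hard$. In (i) and (ii), assume also the Unique Games Conjecture and let $\eta\to0$. Then $\Learn_\cC(\kappa,\Delta)$ equals
\begin{enumerate}
\item[(i)] $\frac2\pi\sqrt\eta+O(\eta^{3/4})$ for the checks $y_i\ne y_j$;
\item[(ii)] $\Theta(1/\ln(1/\eta))$ for Horn clauses on at most three variables;
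\item[(iii)] $1/2$ for linear equations over $\mathbb F_2$ on three distinct variables;
\item[(iv)] $1/8$ for clauses on three distinct variables.
\end{enumerate}
\end{corollary}

For example, with Horn clauses, error $\eps$ takes $2^{\Theta(1/\eps)}\ln N$ correct demonstrations, against $O((\ln N)/\eps)$ for unrestricted policies. This is so even though satisfiable Horn formulas can be solved in linear time. Both corollaries are proved in Appendix~\ref{app:cors}.

\subsection{A Trichotomy for Constraint Rewards}

Let $\Gamma$ be a finite nonempty set of nonempty relations on a finite domain. In the family $\cC_\Gamma$, an answer assigns domain values to variables, and a check applies a relation from $\Gamma$ to a tuple of variables. Deciding whether all checks in a list can be passed is the problem $\mathrm{CSP}(\Gamma)$. The language $\Gamma$ has \emph{bounded width} if local consistency checking decides this problem \citep[Definition~2.6]{barto}.

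\begin{theorem}[Trichotomy]\label{thm:tri}
Assume $\hard$, and consider learning classes over $\cC_\Gamma$ from correct demonstrations with polynomial-size policies.\\
(i) If $\Gamma$ has bounded width, then for every $\eps>0$, $O_{\Gamma,\eps}(\ln N)$ demonstrations suffice for error $\eps$.\\
(ii) If $\mathrm{CSP}(\Gamma)\in\mathsf P$ but $\Gamma$ does not have bounded width, then $O(H(\ln N)/\eps^2)$ demonstrations suffice. However, there is $\gamma>0$ such that no constant multiple of $\ln N$ suffices for error $\gamma$.\\
(iii) If $\mathrm{CSP}(\Gamma)\notin\mathsf P$, there is $\gamma>0$ such that no number of demonstrations suffices for error $\gamma$.
\end{theorem}

Thus the length-independent $O(\ln N)$ guarantee survives for efficient policies exactly when $\Gamma$ has bounded width. The proof is in Appendix~\ref{app:tri}.

\section{Demonstrations vs Inference-Time Computation}\label{sec:exchange}

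Case (ii) of Theorem~\ref{thm:tri} shows that data can replace computation. We now find the rate at which it does. Call a binary family \emph{exactly solvable} if polynomial-size circuits find an answer passing all checks in a list whenever such an answer exists. Systems of linear equations over a finite field are an example.

\begin{theorem}[Exchange Rate]\label{thm:exchange}
Let $\eps\in(0,1)$.\\
(i) Let $\cC$ be exactly solvable and let $m\ge64(\ln N)/\eps^2$. Every $n$-class over $\cC$ with at most $N$ rewards and $H$-bit answers can be learned to error $\eps$ from $m$ correct demonstrations, with policies of size
\[
\poly(n/\eps)\cdot\exp\Big(\frac{64\,H\ln N}{\eps^2m}\Big).
\]
(ii) There are an exactly solvable family and constants $A,c>0$, all depending only on $\eps$, with the following property. For all powers of two $H\ge A$ and $N\ge AH^2$, there is a $\poly(H,\ln N)$-class over the family, with at most $N$ rewards and $H$-bit answers, for which the following holds. If it can be learned to error $\eps$ from $m\ge\ln N$ correct demonstrations with policies of size $s\ge1$, then \textup{3SAT} on $\lfloor cH(\ln N)/m\rfloor-1$ variables has circuits of size $s\cdot\poly(H)$.
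\end{theorem}

The nonuniform exponential time hypothesis states that, for some $\delta>0$ and all large $\nu$, 3SAT on $\nu$ variables needs circuits of size $2^{\delta\nu}$. Under this hypothesis the two parts match. For each fixed $\eps$, and throughout their common range, the worst-case policy size $s$ satisfies
\begin{equation}\label{eq:exchange}
\ln s=\Theta\Big(\frac{H\ln N}{m}\Big)\pm O(\ln n).
\end{equation}
At the statistical sample size $m=\Theta(\ln N)$, inference is exponential in the answer length, even if we only ask for $1\%$ accuracy. Assuming just $\hard$, part (ii) shows that $H^{1-\delta}\ln N$ demonstrations are too few for polynomial-size policies, for every $\delta\in(0,1)$.

The proof is in Appendix~\ref{app:exchange}. The planner in (i) samples short lists of rewards until it finds a solvable one. In (ii), a satisfying assignment is encoded in the positions of the few checks that a good answer fails. It can be decoded from any set that contains these positions and is not too large, and this makes exact solving easy. Without such a set, finding it is as hard as 3SAT.

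\section{Comparison with Prior Work}\label{sec:prior}

\paragraph{Learning from Demonstrations.}
Work following \citet{joshi} treats online learnability \citep{pour}, PAC learnability of infinite classes \citep{hanneke}, continuous rewards \citep{dewasurendra}, and multiple responses \citep{chakraborty}. To our knowledge, none of it determines how a limit on the policy's computation changes the sample complexity. The effect needs multiple correct answers. If each prompt has a unique correct answer and each reward has an efficient correct policy, then the policy of any consistent reward learns at the usual rate.

\paragraph{Computational-Statistical Tradeoffs.}
Tradeoffs between samples and training time are known under cryptographic and average-case assumptions \citep{decatur,daniely}. The closest result to ours is by \citet{blanc}, who obtain sharp tradeoffs from $\NP$-hardness for specially constructed concept classes. They use the fact that a small sample from a nearly realizable distribution is often exactly realizable, which is also the first step of Theorem~\ref{thm:pairs}(ii). Their bounds concern the time needed to find a hypothesis, and disappear if training is free. Ours concern the cost of running the hypothesis, and are equivalences that apply to every reward class or check family. That learnability yields small circuits goes back to \citet{schapire}. Related nonuniform arguments limit the expressiveness of autoregressive models \citep{lin}.

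\paragraph{Origin of the Tools.}
Approximation oracles have been combined with online learning by \citet{kakade} and \citet{chen}, among others. Lemma~\ref{lem:key} is a soft-covering argument in the tradition of \citet{wyner}. Solving a random subset of constraints exactly is a known approach to approximation \citep{berman}. Hiding a witness in a set that can be list-recovered follows \citet{umans}, and we use random tree codes and sequential decoding \citep{wozencraft} to make the encoding linear in size. The approximation algorithms and hardness theorems behind Corollary~\ref{cor:curves} and Theorem~\ref{thm:tri} are all due to others, and are stated where they are used. A recent preprint \citep{openai} announces optimal Max-Cut hardness without assuming the Unique Games Conjecture. We do not rely on it.

\section{Summary and Open Issues}

Under the Reward Class Assumption, the number of demonstrations needed depends on the size of the reward class and on how well the model can plan. For polynomial-size policies the two combine in an exact law, and reward hedging is an optimal method. Independence of the answer length holds for some tasks, and for others it costs exponential inference time.

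\paragraph{Training Time.}
Our lower bounds allow free training, and our upper bounds maintain $N$ weights. When $N$ is exponential, efficient training needs further structure in $\cR$, which we have not characterized.

\paragraph{Specific Architectures and Distributions.}
Theorem~\ref{thm:law} is a minimax statement about expected error at fixed $\kappa$. For an individual pair $(\cR,\Pi)$, Theorem~\ref{thm:pairs} leaves a factor $(\ln N)/\eps$ undetermined. Both theorems allow arbitrary prompt distributions and demonstrators. It would be interesting to compute $\beta(\eps)$ for transformers of bounded depth, where unconditional bounds may be possible, and to prove \eqref{eq:exchange} for a standard family such as linear equations.

\appendix

\section{Technical Preliminary Lemmas}

The following three facts are standard.

\begin{lemma}[Minimax]\label{lem:minimax}
Let $F$ be a finite set and let $K\subseteq\mathbb R^F$ be bounded and convex. If $\min_{f\in F}z_f\le\eps$ for every $z\in K$, then some distribution $P$ on $F$ has $\E_{f\sim P}\,z_f\le\eps$ for every $z\in K$.
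\end{lemma}

This is von Neumann's theorem applied to the closure of $K$. In our uses, $F$ is a set of policies or circuits, and $K$ consists of their expected costs under the adversary's distributions.

\begin{lemma}[Subsampling]\label{lem:sub}
Let $r_1,\dots,r_M$ be i.i.d.\ from $w$, and let $\rho:\cR\to[0,B]$. For every $x$,
\[
\E\max_{y\in\cY}\Big(\E_{r\sim w}[\rho_r\ell_r(x,y)]-\frac1M\sum_{j=1}^M\rho_{r_j}\ell_{r_j}(x,y)\Big)\le B\sqrt{H/M}.
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, each of the at most $2^H$ differences is centered and sub-Gaussian with variance proxy $B^2/(4M)$. The expected maximum is therefore at most $B\sqrt{H\ln2/(2M)}$.
\end{proof}

\begin{lemma}[Amplification, after \citealp{adleman}]\label{lem:amp}
Let $\cC$ be binary and let $\mathcal I\subseteq\cC_k^M$. Suppose a list planner of size $s\ge1$ has $\Pr[\ell_u(P(I))\le\gamma]\ge\rho$ for each $I\in\mathcal I$. Then a single circuit of size $s\cdot\poly(kM)/\rho$ finds an answer with $\ell_u\le\gamma$ on every $I\in\mathcal I$.
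\end{lemma}
\begin{proof}
Draw $\lceil kM/\rho\rceil$ circuits from $P$. They all fail on a given list with probability at most $e^{-kM}$, and there are at most $2^{kM}$ lists. Fix a draw that fails on none, run its circuits, and return the best answer.
\end{proof}

We also use the Gibbs variational principle and a standard bound on $\kl$:
\begin{gather}
\max_q\Big(\sum_jq(j)\phi_j-\KL(q\|u)\Big)=\ln\Big(\frac1M\sum_je^{\phi_j}\Big),\label{eq:gibbs}\\
\kl(z\|z')\ge\frac{(z-z')^2}{2\max\{z,z'\}}.\label{eq:klbound}
\end{gather}

\section{Proofs for Section~\ref{sec:curve}}

\subsection{Proof of Theorem~\ref{thm:law}: From Planners to Learners}\label{app:upper}

Fix $\eps>\Plan_\cC(\kappa,\Delta)$, a number $\tau\in(0,1)$, and an $n$-class with checks in $\cC_k$. Put $M=\lceil ne^{2/\tau}/\tau^2\rceil$. Let $P$ be a planner for lists of length $M$, of size $\poly(kM)$, with $\val(P;\kappa,\Delta)\le\eps$.

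\paragraph{Step 1: Multipliers.}
Let $K\subseteq\mathbb R^3$ be the convex hull of the points $(\E\,\ell_q(P(I)),\ \ell_q(y),\ \KL(q\|u))$ over all triples $(I,q,y)$. These points form a compact set, so $K$ is compact. By the choice of $P$, it is disjoint from the closed convex set
\[
Q=\{z\in\mathbb R^3:z_1\ge\eps+\tau,\ z_2\le\Delta,\ z_3\le\kappa\}.
\]
Hence some functional $\sigma z_1-bz_2-\lambda z_3$ has its maximum on $K$ strictly below its infimum $a$ on $Q$. Finiteness of this infimum forces $\sigma,b,\lambda\ge0$ and $a=\sigma(\eps+\tau)-b\Delta-\lambda\kappa$.

Consider the \emph{trivial triple}: $I$ repeats a check that has zero loss on an answer $y$, and $q=u$. It gives a point $(z_1,0,0)\in K$ with $z_1\ge0$. So $a>0$, and therefore $\sigma>0$. Rescale so that $\sigma=1$, and then increase $\lambda$ by $\tau$. We obtain $a,b\ge0$ and $\lambda\ge\tau$ such that
\begin{equation}\label{eq:budget}
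a+b\Delta+\lambda\kappa=\eps+\tau+\tau\kappa
\end{equation}
and $\E\,\ell_q(P(I))\le a+b\,\ell_q(y)+\lambda\KL(q\|u)$ for all $I,q,y$. By \eqref{eq:gibbs}, for all $I$ and $y$,
\begin{equation}\label{eq:listpot}
\frac1M\sum_{j=1}^Me^{\phi_j}\le1,\qquad\text{where}\quad\phi_j=\frac{\E\,\ell(c_j,P(I))-b\,\ell(c_j,y)-a}{\lambda}.
\end{equation}

\paragraph{Step 2: From Lists to Weights.}
Given $w$, define $P_w$ as follows. Draw $r_1,\dots,r_M$ independently from $w$, draw $C\sim P$, and let $\pi(x)=C(c_{r_1}(x),\dots,c_{r_M}(x))$. For fixed $\tau$, this policy has size $\poly(n)$, whatever $N$ is. Put
\[
\psi_r(w,x,y)=\frac{\E_{\pi\sim P_w}\ell_r(x,\pi(x))-b\,\ell_r(x,y)-a-\tau}{\lambda}.
\]
We claim that $Z:=\E_{r\sim w}\,e^{\psi_r}\le1$ for all $w,x,y$.

Suppose $Z>1$, and let $\rho_r=e^{\psi_r}/Z$. Then $\E_w\rho=1$ and $\rho_r\le e^{1/\lambda}\le e^{1/\tau}$. Apply \eqref{eq:listpot} to the random list $(c_{r_j}(x))_j$. The inequality $\rho\phi\le\rho\ln\rho-\rho+e^\phi$ gives
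\[
\E\Big[\frac1M\sum_j\rho_{r_j}\phi_j\Big]\le\E_w[\rho\ln\rho].
\]
On the other hand, Lemma~\ref{lem:sub} and the choice of $M$ give
\[
\E\Big[\frac1M\sum_j\rho_{r_j}\ell_{r_j}(x,\pi(x))\Big]\ge\E_{r\sim w}\big[\rho_r\,\E_{\pi\sim P_w}\ell_r(x,\pi(x))\big]-\tau .
\]
It follows that $\E[\frac1M\sum_j\rho_{r_j}\phi_j]\ge\E_w[\rho\psi]=\E_w[\rho\ln\rho]+\ln Z$. Thus $\ln Z\le0$, a contradiction.

\paragraph{Step 3: Hedging.}
Run Algorithm~\ref{alg:hedge} with the update
\begin{equation}\label{eq:soft}
v_{t+1}(r)=v_t(r)\exp\big(\psi_r(w_t,x_t,y_t)\big).
\end{equation}
By Step 2 the total weight never increases, so $v_{m+1}(r)\le N$ for each $r$. Taking logarithms, we find that on every sequence and for every $r\in\cR$,
\begin{equation}\label{eq:regret}
\frac1m\sum_{t=1}^m\E_{\pi\sim P_{w_t}}\ell_r(x_t,\pi(x_t))\le a+\tau+\frac bm\sum_{t=1}^m\ell_r(x_t,y_t)+\lambda\frac{\ln N}m .
\end{equation}
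Now take expectations over an i.i.d.\ sample from a demonstrator that is $\Delta$-good for $r$. Since $w_t$ depends only on earlier examples, the left side becomes the expected error of the output. When $m\ge(\ln N)/\kappa$, Eq.~\eqref{eq:budget} bounds the expectation of the right side by $\eps+2\tau+\tau\kappa$. As $\tau$ was arbitrary, $\Learn_\cC\le\Plan_\cC$. \qed

\subsection{Proof of Theorem~\ref{thm:law}: From Learners to Planners}\label{app:lower}

Fix $k$, $M$ and $d$. Let $N=2^d$ and identify $[M]$ with $\mathbb Z_M$. A vector $h\in\mathbb Z_M^{d+1}$ maps each key $\theta\in\{0,1\}^d$ to $h(\theta)=h_0+\sum_i\theta_ih_i$. For uniform $h$ these values are uniform and pairwise independent, because the difference of two distinct keys has a coordinate equal to $\pm1$.

The \emph{hashed class} has prompts $x=(I,h)$ with $I=(c_1,\dots,c_M)\in\cC_k^M$, and one reward for each key:
\[
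\ell_\theta\big((I,h),y\big)=\ell(c_{h(\theta)},y).
\]
It is a $\poly(k,M,d)$-class over $\cC$.

\begin{lemma}[Hidden Key]\label{lem:key}
Suppose a learner for the hashed class outputs policies of size $s$ and has error $\eps$ from $m$ $\Delta$-good demonstrations. Let $\mu$ be a finitely supported law of triples $(I,q,y)$ with $\E\,\ell_q(y)\le\Delta$. Let
\[
\Lambda=\prod_{t=1}^mM\,q_t(J_t),
\]
where, independently for each $t$, we draw $(I_t,q_t,y_t)\sim\mu$ and then $J_t\sim q_t$. For every $\tau>0$, there is a list planner $P$ of size $s$ with
\[
\E_{(I,q,y)\sim\mu}\,\E\,\ell_q(P(I))\le\eps+2\tau+\Pr[\Lambda>\tau^3N/M].
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law of $(I,q,y,h)$ when the triple follows $\mu$ and $h$ is independent and uniform. For a key $\theta$, let $Q_\theta$ have density $Mq(h(\theta))$ with respect to $Q$. Under $Q_\theta$ the triple still follows $\mu$, and given the triple, $h(\theta)$ follows $q$. The law of $((I,h),y)$ under $Q_\theta$ therefore defines a prompt distribution and a demonstrator that is $\Delta$-good for $\theta$.

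Draw a uniform key $\theta_\star$ and then $Z=(I_t,q_t,y_t,h_t)_{t\le m}\sim Q_{\theta_\star}^m$. Give the learner the prompts and answers in $Z$, and let $C$ be its output.

\emph{The posterior is spread out.} Put $\Lambda_\theta=\prod_tMq_t(h_t(\theta))$ and $\bar\Lambda=\frac1N\sum_\theta\Lambda_\theta$. The conditional law of $\theta_\star$ given $(Z,C)$ is $p_\theta=\Lambda_\theta/(N\bar\Lambda)$. Call $\theta$ \emph{light} if $p_\theta\le\tau^2/M$, and let $\sigma$ be the total posterior mass of the light keys.

The marginal law of $Z$ has density $\bar\Lambda$ with respect to $Q^m$, so $\Pr[\bar\Lambda<\tau]\le\tau$. Also, $\Lambda_{\theta_\star}$ has the same law as $\Lambda$. The true key is light whenever $\bar\Lambda\ge\tau$ and $\Lambda_{\theta_\star}\le\tau^3N/M$. Hence
\begin{equation}\label{eq:light}
\E[1-\sigma]=\Pr[\theta_\star\text{ is not light}]\le\tau+\Pr[\Lambda>\tau^3N/M].
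\end{equation}

\emph{The light keys cover a fresh list.} Draw $(I,q,y,h)\sim Q$ independently of everything else, and set
\[
U_j=M\sum_{\theta\text{ light}}p_\theta\,\mathbf 1\{h(\theta)=j\}.
\]
Given $Z$, the mean of $U_j$ is $\sigma$. By pairwise independence, its variance is at most $M\sum_{\theta\text{ light}}p_\theta^2\le\tau^2$. Therefore
\begin{equation}\label{eq:cover}
\E[(1-U_j)_+\mid Z]\le1-\sigma+\tau .
\end{equation}

\emph{The policy is a planner.} Average the learner's guarantee over $\theta_\star$, and write the test distribution through its density with respect to $Q$. This gives
\[
\eps\ \ge\ \E\sum_\theta p_\theta\,Mq(h(\theta))\,\ell\big(c_{h(\theta)},C(I,h)\big)\ \ge\ \E\sum_jq(j)\,U_j\,\ell\big(c_j,C(I,h)\big).
\]
For $z\in[0,1]$ and $U\ge0$ we have $z\le Uz+(1-U)_+$. Since $q$ is independent of $(Z,h)$, Eqs.~\eqref{eq:light} and~\eqref{eq:cover} imply
\[
\E\,\ell_q(C(I,h))\le\eps+2\tau+\Pr[\Lambda>\tau^3N/M].
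\]
The pair $(C,h)$ is independent of the fresh triple. So we may take $P$ to be the law of the circuit $C(\cdot,h)$.
\end{proof}

We now complete the proof of Theorem~\ref{thm:law}. Fix $\eps>\Learn_\cC(\kappa,\Delta)$, with $p$ and $N_0$ as in Definition~\ref{def:learn}, and fix $\tau\in(0,1)$. Given $k$ and $M$, use the hashed class with $d=\lceil A(1+\ln M)^2\rceil$. Here $A$ is a large constant that depends only on $\kappa$, $\tau$ and $N_0$, and in particular ensures $N\ge N_0$. With $m=\lceil(\ln N)/\kappa\rceil$, there is a learner of error $\eps$ whose outputs have size $s=\poly(kM)$.

Let $\mu$ be any $((1-\tau)\kappa,\Delta)$-scenario. Then $\ln\Lambda$ is a sum of $m$ independent copies of $\xi=\ln(Mq(J))$, where
\[
\E\,\xi=\E\,\KL(q\|u)\le(1-\tau)\kappa\qquad\text{and}\qquad\E\,\xi^2\le1+\ln^2M .
\]
The second bound holds because $\xi\le\ln M$, and because $z\ln^2z\le1$ on $[0,1]$ controls the negative part. For large $A$,
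\[
\ln(\tau^3N/M)-\E\ln\Lambda\ \ge\ \tau\ln N-\kappa-\ln(M/\tau^3)\ \ge\ \tfrac\tau2\ln N .
\]
Chebyshev's inequality then gives, again for large $A$,
\[
\Pr[\Lambda>\tau^3N/M]\le\frac{4m(1+\ln^2M)}{\tau^2\ln^2N}\le\frac{8(1+\ln^2M)}{\kappa\tau^2\ln N}\le\tau .
\]
By Lemma~\ref{lem:key}, each such scenario has a planner of size $s$ with expected loss at most $\eps+3\tau$. The laws of scenarios form a convex set. Lemma~\ref{lem:minimax} therefore yields a single $P$ of size $s$ with $\val(P;(1-\tau)\kappa,\Delta)\le\eps+3\tau$.

Finally, take any $(\kappa,\Delta)$-scenario and replace it by the trivial triple with probability $\tau$. The result is a $((1-\tau)\kappa,\Delta)$-scenario, so $\val(P;\kappa,\Delta)\le(\eps+3\tau)/(1-\tau)$. As $\tau$ was arbitrary, $\Plan_\cC\le\Learn_\cC$. \qed

\subsection{Proofs of Corollaries~\ref{cor:transfer} and~\ref{cor:curves}}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
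By Theorem~\ref{thm:law} it suffices to bound $\Plan_\cC$.

(i) Fix a $(\kappa,\Delta)$-scenario. Consider two laws of $(I,q,y,P(I),J)$, the first with $J\sim q$ and the second with $J\sim u$. Their KL divergence is $\E\,\KL(q\|u)\le\kappa$. Data processing through the bit $\ell(c_J,y)$ gives $\kl(\E\ell_q(y)\,\|\,\E\ell_u(y))\le\kappa$. Since $\E\ell_q(y)\le\Delta$, we get $\E\ell_u(y)\le\eta$, and so $\E\ell_u(P(I))\le\gamma$. Data processing through the bit $\ell(c_J,P(I))$, together with \eqref{eq:klbound}, now gives $\E\ell_q(P(I))\le\gamma+\sqrt{2\kappa\gamma}+2\kappa$.

(ii) Suppose $\Plan_\cC(\kappa,\Delta)<\gamma'-t$ for some $\gamma'<\gamma\le1$, and let $P$ be a corresponding planner. Take a list with $o=\opt(I)\le t$, attained at $y$. If $o\le\Delta$, let $q=u$. Otherwise let $q$ spread mass $\Delta$ evenly over the checks that $y$ fails, and mass $1-\Delta$ evenly over the rest. In that case $\KL(q\|u)=\kl(\Delta\|o)\le\kappa$.

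In both cases $(I,q,y)$ is a $(\kappa,\Delta)$-scenario, and $q$ is within total variation distance $t$ of $u$. Thus $\E\ell_u(P(I))\le\gamma'$. By Markov's inequality, $\ell_u(P(I))\le\gamma$ with probability at least $1-\gamma'/\gamma$. Lemma~\ref{lem:amp} gives polynomial-size circuits for the $(t,\gamma)$-problem, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curves}]
For small $\eta$ we have $\kappa=\kl(\Delta\|\eta)\le\kl(0\|\eta)=O(\eta)$.

(i) Let $g(t)=\frac2\pi\arcsin\sqrt t$. The semidefinite relaxation of \citet{gw} assigns each edge a cost $t\in[0,1]$. The average cost is at most $\opt(I)$, up to an arbitrarily small error, and their rounding leaves an edge of cost $t$ uncut with probability $g(t)$. The function $g$ is concave on $[0,1/2]$. For small $\eta$, its tangent at $\eta$ exceeds $1$ on $[1/2,1]$, and so lies above $g$ on all of $[0,1]$. Corollary~\ref{cor:transfer}(i), applied with this tangent, gives the upper bound $g(\eta)+O(\eta^{3/4})$.

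Under the Unique Games Conjecture, the $(t,\gamma)$-problem is $\NP$-hard whenever $0<t<1/2$ and $\gamma<g(t)$ \citep{kkmo,moo}. Edge weights can be replaced by repetitions at an arbitrarily small cost. Corollary~\ref{cor:transfer}(ii) gives the lower bound $g(\eta)-\eta$. Finally, $g(\eta)=\frac2\pi\sqrt\eta+O(\eta^{3/2})$.

(ii) For a constant $C$ and all small $t$, the $(t,C/\ln(1/t))$-problem is solvable in polynomial time \citep{zwick}. Taking $t=\sqrt\eta$ gives a planner with $\alpha=2C/\ln(1/\eta)$ and $\beta=1/\sqrt\eta$, which yields the upper bound. Under the Unique Games Conjecture, the $(t,c/\ln(1/t))$-problem is $\NP$-hard for a constant $c>0$ and all small $t$ \citep{gz}. Taking $t=\eta$ yields the lower bound.

(iii) and (iv) A uniformly random answer achieves the stated errors. \citet{hastad} shows that, for all $\tau>0$, the $(\tau,\frac12-\tau)$-problem is $\NP$-hard for equations, and the $(0,\frac18-\tau)$-problem is $\NP$-hard for clauses. Apply Corollary~\ref{cor:transfer}(ii) and let $\tau\to0$.
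\end{proof}

\subsection{Proof of Theorem~\ref{thm:tri}}\label{app:tri}

We use the following known results.
\begin{enumerate}
\item[(a)] If $\Gamma$ has bounded width, then a randomized polynomial-time algorithm has $\E\ell_u\le f(t)$ on lists with $\opt\le t$, where $f(t)\to0$ as $t\to0$ \citep[Theorems 3.3 and 3.9]{barto}.
\item[(b)] If $\Gamma$ does not have bounded width, then there is $\gamma_0>0$ such that the $(t,\gamma_0)$-problem is $\NP$-hard for all $t>0$. This is the hardness theorem of \citet{dalmau}, obtained by constant-size gadget reductions from the result of \citet{hastad} for equations over Abelian groups. See also \citet[Section 3.4]{barto}.
\item[(c)] If $\mathrm{CSP}(\Gamma)\in\mathsf P$, then solutions can also be found in polynomial time \citep[see][Theorem 3.4]{barto}.
\item[(d)] If $\mathrm{CSP}(\Gamma)\notin\mathsf P$, then the $(0,\gamma_0)$-problem is $\NP$-hard for some $\gamma_0>0$. This is the theorem of \citet{jonsson} combined with the dichotomy theorem \citep{bulatov,zhuk}.
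\end{enumerate}

For (i), fact (a) gives a planner with $\alpha=f(\sqrt\kappa)$ and $\beta=1/\sqrt\kappa$. Since $\eta(\kappa,0)\le\kappa$, Corollary~\ref{cor:transfer}(i) shows that $\Learn(\kappa,0)\to0$ as $\kappa\to0$.

For (ii), fact (c) says that $\cC_\Gamma$ is exactly solvable. Theorem~\ref{thm:exchange}(i), with $m=\lceil64H(\ln N)/\eps^2\rceil$, gives the upper bound. Fact (b) and Corollary~\ref{cor:transfer}(ii) give $\Learn(\kappa,0)\ge\gamma_0$ for every $\kappa>0$. We take $\gamma=\gamma_0/2$.

For (iii), consider the class whose prompts are lists of $M$ checks and whose $j$th reward applies the $j$th check. Suppose these classes can be learned to error $\gamma_0/2$ with policies of size $\poly(kM)$, from any number of demonstrations. Theorem~\ref{thm:pairs}(ii), with uniform $w$, gives list planners of the same size with $\E\ell_u\le\gamma_0/2$ whenever $\opt(I)=0$. Markov's inequality and Lemma~\ref{lem:amp} then solve the $(0,\gamma_0)$-problem with polynomial-size circuits, contradicting (d). \qed

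\section{Proofs for Section~\ref{sec:exchange}}\label{app:exchange}

\subsection{Proof of Theorem~\ref{thm:exchange}: Upper Bound}

Set
\[
t=\frac{4\ln N}{\eps m}\le\frac\eps{16},\qquad M=\Big\lceil\frac{8\,(H+1+\ln(16/\eps))}\eps\Big\rceil,\qquad T=\Big\lceil\frac8\eps\,e^{2tM}\Big\rceil .
\]
To draw a policy from $P_w$, sample $T$ independent groups, each consisting of $M$ independent rewards from $w$. On a prompt $x$, the policy runs the exact solver on the checks of each group. It returns the first answer that passes its entire group, or a fixed answer if there is none.

Suppose $\min_y\ell_w(x,y)\le t$. Each group is solvable with probability at least $(1-t)^M\ge e^{-2tM}$. So all groups fail with probability at most $e^{-8/\eps}\le\eps/8$.

Next, the probability that some answer with $\ell_w(x,y)>z$ passes some entire group is at most $\min\{1,T2^He^{-zM}\}$. Integrating over $z$, answers that pass a group contribute at most
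\[
\frac{\ln T+H+1}M\le2t+\frac{\ln(16/\eps)+H+1}M\le\frac\eps4
\]
to the expected loss. Hence \eqref{eq:ab} holds with $\alpha=3\eps/8$ and $\beta=1/t$. When $\min_y\ell_w(x,y)>t$, it holds trivially.

By Theorem~\ref{thm:pairs}(i), the error is at most $(1+\frac1{32})(\frac{3\eps}8+\frac\eps4)\le\eps$. The policies have size $T\cdot\poly(nM)$, and
\[
2tM\le\frac{64H\ln N}{\eps^2m}+\ln\frac{16}\eps+2 .
\]
This proves the size bound. \qed

\subsection{Proof of Theorem~\ref{thm:exchange}: Lower Bound}

Let $\tau=(1-\eps)/6$, $D=\lceil3/\tau\rceil$, $A=\tau^{-6}$ and $B=H/2$. Then $B$ is a power of two with $B>1/\tau$.

\paragraph{A Tree Code.}
A \emph{labeling} $f$ assigns $D$ labels $f(v,1),\dots,f(v,D)\in[B]$ to each binary string $v$ of length at most $B$. For a string $z$, let $E(z)\subseteq[B]$ collect the labels of all its prefixes, including the empty string and $z$ itself. Thus $|E(z)|\le D(|z|+1)$.

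\begin{lemma}\label{lem:tree}
There is a labeling, computed by a circuit of size $\poly(B)$, with the following property. For every $T\subseteq[B]$ with $|T|\le(1-\tau)B$, fewer than $B$ strings $z$ have $E(z)\subseteq T$.
\end{lemma}
\begin{proof}
Choose the labels to be uniform and $DB$-wise independent. To do so, encode the pairs $(v,i)$ as distinct elements of a field of size $2^{O(B)}$, evaluate a random polynomial of degree less than $DB$, and keep $\log_2B$ bits. Every outcome has a circuit of size $\poly(B)$.

The strings with $E(z)\subseteq T$ form a prefix-closed set. If there are at least $B$ of them, they contain a prefix-closed set of exactly $B$ strings. The number of such sets is at most the $B$th Catalan number, which is at most $4^B$. A given one has all its labels in $T$ with probability at most $(1-\tau)^{DB}\le e^{-3B}$. By a union bound over these sets and over $T$, the failure probability is at most $2^B4^Be^{-3B}<1$.
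\end{proof}

\paragraph{The Checks.}
Fix such a labeling for each $B$. An answer is a pair $(T,z)$ with $T\subseteq[B]$ and $z\in\{0,1\}^B$, so it has $H$ bits. A check is a pair $(F,j)$, where $j\in[B]$ and $F$ is a 3-CNF formula on some number $\nu\le B$ of variables. Checks have length $k=\poly(B)$. The answer $(T,z)$ passes $(F,j)$ if $j\notin T$ and at least one of the following holds:
\begin{enumerate}
\item[(1)] $|T|>(1-\tau)B$;
\item[(2)] the prefix $z_{1:\nu}$ satisfies $F$, and $E(z_{1:\nu})\subseteq T$.
\end{enumerate}
Each single check is passed by taking $T=[B]\setminus\{j\}$.

\paragraph{The Family Is Exactly Solvable.}
Given a list, let $T^*$ be the set of indices $j$ that do not occur in it. Any answer that passes the list has $T\subseteq T^*$, and still passes when $T$ is enlarged to $T^*$. If $|T^*|>(1-\tau)B$, return $T^*$ with any $z$.

Otherwise, use breadth-first search from the empty string to list all $z$ with $E(z)\subseteq T^*$. By Lemma~\ref{lem:tree} there are fewer than $B$ of them. Pad each with zeros and test it. If some $(T^*,z)$ passes the list, then the longest prefix of $z$ read by any check is among the strings tested, so the search succeeds.

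\paragraph{A Learner Decides Satisfiability.}
Use the hashed class of Appendix~\ref{app:lower} with $M=B$ and $d=\log_2N$. Let
\[
\nu=\Big\lfloor\frac{B\ln N}{4Dm}\Big\rfloor-1,
\]
which is the number of variables in the theorem for $c=1/(8D)$. We have $\nu\le B$ because $m\ge\ln N$, and we may assume $\nu\ge1$. For a formula $F$ on $\nu$ variables, let $I_F=((F,1),\dots,(F,B))$.

If $F$ is unsatisfiable, only condition (1) can hold. Every answer then passes less than a $\tau$ fraction of $I_F$.

If $F$ is satisfiable, fix a satisfying assignment $z$. Let $y_F=(E(z),z0\cdots0)$, and let $q_F$ be uniform on $[B]\setminus E(z)$. Then $\ell_{q_F}(y_F)=0$, and
\[
\frac{|E(z)|}B\le t:=\frac{\ln N}{4m}\le\frac14 .
\]
For any distribution on the triples $(I_F,q_F,y_F)$, the variable $\Lambda$ of Lemma~\ref{lem:key} always satisfies
\[
\Lambda\le(1-t)^{-m}\le e^{2tm}=\sqrt N\le\tau^3N/B,
\]
where the last step uses $N\ge AH^2$. Lemmas~\ref{lem:key} and~\ref{lem:minimax} now give one planner $P$ of size $s$ such that, for every satisfiable $F$,
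\[
\E\,\ell_{q_F}(P(I_F))\le\eps+2\tau=1-4\tau .
\]
The support of $q_F$ covers at least three quarters of the list. So $P(I_F)$ passes at least a $3\tau$ fraction of $I_F$ in expectation, and hence at least a $\tau$ fraction with probability at least $2\tau$.

By Lemma~\ref{lem:amp}, one circuit of size $s\cdot\poly(H)$ passes at least a $\tau$ fraction of $I_F$ for every satisfiable $F$. No answer does so for an unsatisfiable $F$. Counting the checks passed therefore decides satisfiability. \qed

\end{document}
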